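# Adaptive Samples as Coresets for k-Means Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the first $O(k\epsilon^{-4}\log(k/\epsilon))$ centers picked by *adaptive* sampling (k-means++) can be weighted so that they preserve the cost of every set of $k$ centers within a factor $1\pm\epsilon$, in any dimension. The previous bound was exponential in the dimension and grew with the number of data points. Our weights are explicit, depend on neither $k$ nor $\epsilon$, and may be negative. The bound is tight up to its logarithm: for every $k\ge2$, adaptive sampling needs $\Omega(k\epsilon^{-4})$ steps in the worst case, however the weights are chosen. If the weights must be nonnegative, then $\tilde O(k\epsilon^{-4}\min\{\sqrt k,\epsilon^{-2}\})$ steps suffice.

## 1 Introduction

Let $X\subseteq\mathbb R^d$ be a set of $n$ points. For a finite nonempty set $C\subseteq\mathbb R^d$ of centers, write

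$$f_C(x)=\min_{c\in C}\|x-c\|^2,\qquad \phi(C)=\sum_{x\in X}f_C(x).$$

The k-means problem is to minimize $\phi(C)$ subject to $|C|\le k$. We denote the minimum by $\mathrm{OPT}$, the optimal centers by $\mu_1,\dots,\mu_k$ and their clusters by $A_1,\dots,A_k$.

*Adaptive sampling* builds sets $S_1\subset S_2\subset\cdots$ one point at a time. The first point is uniform in $X$, and step $i\ge2$ adds $x$ with probability $f_{S_{i-1}}(x)/\phi(S_{i-1})$. We always take the number of steps $t$ to be less than $n$.

Aggarwal, Deshpande and Kannan [ADK09] use this sample as a stand-in for the data. They replace each Voronoi cell of $S_t$ by its mean, weighted by the size of the cell, and solve the resulting small instance. Their reduction loses a constant factor. We ask whether the loss lies in the sample or only in the weights: *after how many steps can the adaptive sample be weighted so that it reproduces the whole k-means objective?*

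For weights $w:S\to\mathbb R$, let

$$\phi^w(C)=\sum_{s\in S}w(s)f_C(s),\qquad \mathrm{err}_k(w)=\sup_{|C|\le k}\frac{|\phi^w(C)-\phi(C)|}{\phi(C)}.$$

We call $(S,w)$ an *$\epsilon$-coreset* if $\mathrm{err}_k(w)\le\epsilon$. Weights may be negative unless we say otherwise. Constants in $O(\cdot)$ are absolute, and $\tilde O(\cdot)$ also hides powers of $\log(k/\epsilon)$.

### 1.1 Previous Work

Arthur and Vassilvitskii [AV07] proved $\mathsf E\,\phi(S_k)=O(\log k)\,\mathrm{OPT}$, and Reddy [Red26] determined the leading constant. With $O(k)$ steps the ratio becomes constant, both with constant probability [ADK09] and in expectation [Wei16, MRS20]. These results concern the cost of the sample as a set of centers.

The work closest to ours is StreamKM++ of Ackermann et al. [AMR+12], which weights each point of $S_t$ by the size of its Voronoi cell. Up to factors depending on $d$, this gives an $\epsilon$-coreset when $t$ is of order

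$$k\epsilon^{-d}\log n\cdot\log^{d/2}(k\epsilon^{-d}\log n).$$

The analysis waits until $\phi(S_t)$ falls to about $\epsilon^2\mathrm{OPT}$, which can take a number of centers exponential in $d$ [BFJ22]. In the comparison of coreset algorithms in [SS22], this is the guarantee recorded for adaptive sampling.

Cell sizes really do fail in high dimension. Let $X$ consist of $n$ orthonormal vectors, and break ties in favor of the earliest center. The weights of [AMR+12] assign cost $2(t-1)$ to the first center, whose true cost is $2(n-1)$. The weighted means of [ADK09] assign cost $t$ to the origin, whose true cost is $n$.

Dimension-free coresets are known from *independent* importance sampling. Their sizes are $\tilde O(k\epsilon^{-2}\min\{d,\epsilon^{-2}\})$ [CSS21] and $\tilde O(k\epsilon^{-2}\min\{\sqrt k,\epsilon^{-2}\})$ [CLS+22, BCP+24]. For nonnegatively weighted subsets in unrestricted dimension, the latter is optimal up to logarithms [HLW24, HHLX26]. These analyses need every point to be drawn with a probability that reflects its importance. Adaptive sampling gives no such guarantee, since one pick can make the probability of a whole neighborhood almost zero.

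### 1.2 Our Results

Let $D=\min\{d,\epsilon^{-2}\}$. In Section 2, we show that $O(kD\epsilon^{-2}\log(k/\epsilon))$ adaptively sampled points form an $\epsilon$-coreset. The sampling is unchanged, and the weights are computed during the run. When $k\ge\epsilon^{-4}$, this matches the best dimension-free size known for any construction, up to logarithms.

In Section 3, we show that a longer sample, of $\tilde O(k\epsilon^{-4}\min\{\sqrt k,\epsilon^{-2}\})$ points, contains a positively weighted $\epsilon$-coreset. A $\beta$-approximation for this weighted instance is a $(1+O(\epsilon))\beta$-approximation for $X$.

In Section 4, we show that $\Omega(kD\epsilon^{-2})$ steps are necessary for arbitrary real weights, whenever $k\ge2$ and $d$ is at least a constant times $\log(1/\epsilon)$. This answers our question up to one logarithmic factor. It also shows that adaptivity has a price: for $k=2$, adaptive sampling needs $\Omega(\epsilon^{-4})$ points where independent sampling needs $\tilde O(\epsilon^{-2})$.

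Several ingredients are borrowed. Estimating only the difference between a point and its center, at the expense of negative weights, goes back to Feldman and Langberg [FL11]. Nearest sample points serve as control variates in [LPSZ23]. We handle the dependence between picks by sequential symmetrization [RST15] with an offset term [RS14]. Our predictors come from the perceptron argument [Nov62] and the enumeration of mistakes in [BPS09].

## 2 Coresets by Adaptive Sampling

At each step, the cell sizes give a biased picture of $X$, and the next sampled point gives an unbiased estimate of what they miss. We average the corrected pictures over the second half of the run. Below, $\delta_x$ denotes a unit weight at $x$.

> **Weighted adaptive sampling**
>
> **Input:** a set $X\subseteq\mathbb R^d$ and an even number $t=2T$.
>
> **Output:** the adaptive sample $S_t$ with weights $w$.
>
> Run $T$ steps of adaptive sampling. Then for $i=1$ to $T$ do:
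>
> 1. For every $x\in X$, let $a_i(x)$ be its nearest point in $S_{T+i-1}$ (the earliest, in a tie), and let $p_i(x)=\|x-a_i(x)\|^2/\phi(S_{T+i-1})$.
> 2. Draw $x_i$ from $p_i$, and set $S_{T+i}=S_{T+i-1}\cup\{x_i\}$.
> 3. Set $w_i=\sum_{x\in X}\delta_{a_i(x)}+\big(\delta_{x_i}-\delta_{a_i(x_i)}\big)/p_i(x_i)$.
>
> Return $S_t$ and $w=(w_1+\dots+w_T)/T$.

**Theorem 1.** *There is an absolute constant $K$ with the following property. Let $k\ge1$, $0<\epsilon\le1/2$ and $D=\min\{d,\epsilon^{-2}\}$. If*

$$t\ge K\,kD\epsilon^{-2}\log(k/\epsilon),$$

*then the weights above satisfy $\mathsf E\,\mathrm{err}_k(w)\le\epsilon$. The algorithm takes time $O(ntd)$.*

By Markov's inequality, a larger $K$ gives an $\epsilon$-coreset with probability $0.99$.

Assume $T\ge\max\{2k,1/\epsilon\}$. Until the last step of the proof we condition on $S_T$ and write $\Lambda=\phi(S_T)$. With $u_i(x)=\|x-a_i(x)\|$, we have

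$$u_i(x)^2\le\Lambda\,p_i(x),\qquad\sum_{x\in X}u_i(x)^2\le\Lambda. \tag{1}$$

For $p_i(x)>0$, define

$$Z_i^C(x)=\frac{f_C(x)-f_C(a_i(x))}{p_i(x)}.$$

Since $p_i(x)=0$ only when $a_i(x)=x$,

$$T\big(\phi^w(C)-\phi(C)\big)=\sum_{i=1}^T\Big(Z_i^C(x_i)-\mathsf E_{x\sim p_i}Z_i^C(x)\Big). \tag{2}$$

We must bound (2) for all $C$ at once. We begin by grouping the sets $C$ according to their distances from the optimal centers.

**Definition 1.** *Let $n_j=|A_j|$, which is positive since $n>k$. A* profile *is a vector $\rho$ of $k$ positive numbers with*

$$\rho_j^2=\frac{2^{l_j}\Lambda}{\epsilon^2Tn_j},\qquad l_j\in\{1,2,\dots\}.$$

*A set $C$ of at most $k$ centers* fits *$\rho$ if $f_C(\mu_j)\le\rho_j^2$ for all $j$. We put*

$$V(\rho)=\sum_jn_j\rho_j^2,\qquad\pi(\rho)=\prod_j2^{-l_j},\qquad\sigma(z)=\min_j\big(\|z-\mu_j\|+\rho_j\big).$$

The function $\sigma$, which depends on $\rho$, is positive and 1-Lipschitz. If $C$ fits $\rho$, then $f_C\le\sigma^2$ everywhere. Also,

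$$\sum_\rho\pi(\rho)=1,\qquad\ln\frac1{\pi(\rho)}\le\sum_j2^{l_j}=\frac{\epsilon^2T\,V(\rho)}{\Lambda}. \tag{3}$$

**Lemma 1.** *Every set $C$ of at most $k$ centers fits a profile with $V(\rho)\le8\phi(C)+2k\Lambda/(\epsilon^2T)$.*

*Proof.* Take each $l_j$ as small as possible. Then either $l_j=1$ or $\rho_j^2\le2f_C(\mu_j)$. For $x\in A_j$ we have $f_C(\mu_j)\le2f_C(x)+2\|x-\mu_j\|^2$. Hence

$$\sum_jn_jf_C(\mu_j)\le2\phi(C)+2\,\mathrm{OPT}\le4\phi(C).\qquad\square$$

Next we replace the functions $f_C$ by finitely many rules that do not look into the future. A *predictor* is a deterministic rule that reads points $z_1,z_2,\dots$ and, at time $\tau$, outputs a number depending only on $z_1,\dots,z_\tau$.

**Lemma 2.** *For every profile $\rho$ there is a family $\mathcal P_\rho$ of predictors, with $\ln|\mathcal P_\rho|=O(kD\log T)$, such that the following holds. For every $C$ that fits $\rho$ and all $z_1,\dots,z_{4T}\in\mathbb R^d$, some predictor in $\mathcal P_\rho$ outputs $f_C(z_\tau)$ within $\pm\epsilon\sigma(z_\tau)^2$ at every time $\tau$.*

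*Proof.* We describe one procedure that succeeds when given suitable advice about $C$ and the sequence. The family has one predictor for each possible advice.

If $c\in C$ is a nearest center of $z$, then $\|z-c\|\le\sigma(z)$, and so $\sigma(c)\le2\sigma(z)$. Call $c$ *needed* at time $\tau$ if it is a nearest center of $z_\tau$ and $\sigma(c)\ge\epsilon\sigma(z_\tau)/2$. If a nearest center $c$ of $z=z_\tau$ is not needed, then

$$0\le\sigma(z)^2-f_C(z)=\big(\sigma(z)-\|z-c\|\big)\big(\sigma(z)+\|z-c\|\big)\le2\sigma(c)\sigma(z)\le\epsilon\sigma(z)^2. \tag{4}$$

For each $c$ that is ever needed, the advice names:

- the first time $\tau_c$ at which $c$ is needed;
- an optimal center $\mu$ attaining the minimum in $\sigma(c)$;
- the integer $l$ for which $r=2^l\sigma(z_{\tau_c})$ lies in $[\sigma(c),2\sigma(c))$.

Thus $\|c-\mu\|\le r$. Since $\epsilon/2\le2^l<4$, there are $O(Tk\log(1/\epsilon))$ choices per center.

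Call $c$ *eligible* at time $\tau\ge\tau_c$ if

$$r\le4\sigma(z_\tau)\qquad\text{and}\qquad\|z_\tau-\mu\|\le3\sigma(z_\tau).$$

The procedure can test this. A needed center is eligible, because $r<2\sigma(c)\le4\sigma(z_\tau)$ and $\|z_\tau-\mu\|\le\|z_\tau-c\|+\sigma(c)$.

Suppose the procedure can estimate $\|z_\tau-c\|^2$ within $\pm\epsilon\sigma(z_\tau)^2$ for each eligible $c$. It then outputs the minimum of these estimates and $\sigma(z_\tau)^2$. Every term of this minimum is at least $f_C(z_\tau)-\epsilon\sigma(z_\tau)^2$. Some term is at most $f_C(z_\tau)+\epsilon\sigma(z_\tau)^2$, either by (4) or because a nearest center is eligible. It remains to supply the estimates.

*Case $D=d$.* The advice names a point of a fixed $(\epsilon/56)$-net of the unit ball, which has at most $(168/\epsilon)^d$ points. After scaling by $r$, this specifies $\hat c$ with $\|\hat c-\mu\|\le r$ and $\|\hat c-c\|\le\epsilon r/56$. At an eligible time, with $z=z_\tau$,

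$$\big|\|z-\hat c\|^2-\|z-c\|^2\big|\le\frac{\epsilon r}{56}\cdot2\big(\|z-\mu\|+r\big)\le\epsilon\sigma(z)^2.$$

*Case $D=\epsilon^{-2}$.* Define vectors in $\mathbb R^{d+1}$ by

$$\theta=\big(c-\mu,\ \|c-\mu\|^2/r\big),\qquad\Psi(z)=\big(-2(z-\mu),\ r\big).$$

Then $\|z-c\|^2=\|z-\mu\|^2+\langle\theta,\Psi(z)\rangle$ and $\|\theta\|^2\le2r^2$. At eligible times, $\|\Psi(z)\|^2\le64\sigma(z)^2$.

The procedure evaluates this formula with a vector $\hat\theta$, initially zero, in place of $\theta$. At an eligible time, as long as $|\langle\theta-\hat\theta,\Psi(z)\rangle|>\epsilon\sigma(z)^2$, it adds $\pm(\epsilon/64)\Psi(z)$ to $\hat\theta$, using the sign of that inner product. Each update decreases $\|\theta-\hat\theta\|^2$ by at least

$$\frac{2\epsilon^2\sigma(z)^2}{64}-\frac{\epsilon^2\sigma(z)^2}{64}\ge\frac{\epsilon^2r^2}{1024}.$$

So there are at most $2048\epsilon^{-2}$ updates. The advice lists their times and signs, which allows at most $(8T+1)^{2048/\epsilon^2}$ choices per center.

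In both cases there are $T^{O(kD)}$ possible advice strings, since $k,1/\epsilon\le T$. $\square$

We now generate the second half of the run in an equivalent way. At step $i$, draw $y_i^+$ and $y_i^-$ independently from $p_i$, and then draw a uniform sign $\xi_i$. Set $x_i=y_i^{\xi_i}$, and call the unused point $x_i'=y_i^{-\xi_i}$. Given all of $x_1,\dots,x_T$, the point $x_i'$ has distribution $p_i$. Therefore (2) becomes

$$T\big(\phi^w(C)-\phi(C)\big)=\mathsf E\big[\Gamma(C)\mid x_1,\dots,x_T\big],\qquad\Gamma(C)=\sum_{i=1}^T\xi_i\big(Z_i^C(y_i^+)-Z_i^C(y_i^-)\big). \tag{5}$$

For a profile $\rho$, put $h_i(x)=\sigma(x)+\sigma(a_i(x))$ and

$$b_i(x)=\frac{\min\{u_i(x)h_i(x),\ \epsilon h_i(x)^2\}}{p_i(x)},\qquad B(\rho)=\sum_{i=1}^T\big(b_i(y_i^+)+b_i(y_i^-)\big).$$

The next lemma shows that $B(\rho)$ pays for both the prediction errors and the variance.

**Lemma 3.** *There is a random variable $W\ge0$ with $\mathsf EW\le1$ such that, for every profile $\rho$ and every $C$ that fits it,*

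$$|\Gamma(C)|\le2B(\rho)+\epsilon TV(\rho)+\frac\Lambda\epsilon\big(O(kD\log T)+W\big).$$

*Proof.* Fix $\rho$ and a predictor $P\in\mathcal P_\rho$. At step $i$, before drawing $\xi_i$, feed it the four points $y_i^+,a_i(y_i^+),y_i^-,a_i(y_i^-)$.

For $y=y_i^\pm$, abbreviate $u=u_i(y)$, $h=h_i(y)$ and $p=p_i(y)$. If $u\le\epsilon h$, set $\hat Z_i^\pm=0$. Otherwise, subtract the output for $a_i(y)$ from the output for $y$, clip the difference to $[-uh,uh]$, and divide by $p$ to obtain $\hat Z_i^\pm$.

Let $\lambda=\epsilon/\Lambda$. When $u>\epsilon h$, inequality (1) gives

$$\lambda(\hat Z_i^\pm)^2\le\lambda u^2h^2/p^2\le\epsilon h^2/p=b_i(y).$$

Hence $G_i=\hat Z_i^+-\hat Z_i^-$ satisfies

$$\frac\lambda2\sum_iG_i^2\le B(\rho). \tag{6}$$

Each $G_i$ is determined before $\xi_i$ is drawn, and $\cosh x\le e^{x^2/2}$. So every exponential in

$$W=\sum_\rho\frac{\pi(\rho)}{2|\mathcal P_\rho|}\sum_{P\in\mathcal P_\rho}\sum_{\pm}\exp\Big(\pm\lambda\sum_i\xi_iG_i-\frac{\lambda^2}2\sum_iG_i^2\Big)$$

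has expectation at most 1, and $\mathsf EW\le1$. Each summand is at most $W$. Taking logarithms and using (3), (6) and $\ln W\le W$, we get, for all $\rho$ and $P$ simultaneously,

$$\Big|\sum_i\xi_iG_i\Big|\le B(\rho)+\epsilon TV(\rho)+\frac\Lambda\epsilon\big(\ln(2|\mathcal P_\rho|)+W\big). \tag{7}$$

Now let $C$ fit $\rho$, and take the predictor that Lemma 2 provides for $C$ and the realized sequence. The function $\sqrt{f_C}$ is 1-Lipschitz and at most $\sigma$, so

$$|f_C(y)-f_C(a_i(y))|\le uh.$$

If $u\le\epsilon h$, this gives $|Z_i^C(y)-\hat Z_i^\pm|\le uh/p=b_i(y)$. If $u>\epsilon h$, it shows that clipping cannot increase the error, so $|Z_i^C(y)-\hat Z_i^\pm|\le\epsilon h^2/p=b_i(y)$. Thus $|\Gamma(C)-\sum_i\xi_iG_i|\le B(\rho)$, and (7) completes the proof. $\square$

The factors $1/p_i$ in $B(\rho)$ can be arbitrarily large. However, by (1), a point of small probability is close to its center, and so only $1/\sqrt{p_i}$ matters for such a point.

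**Lemma 4.** *There is a random variable $R\ge0$ such that $B(\rho)\le128\,\epsilon TV(\rho)+R$ for all profiles $\rho$, and*

$$\mathsf ER=O\big(\epsilon T(\mathrm{OPT}+\Lambda)+k\Lambda\epsilon^{-1}\log T\big).$$

*Proof.* We treat the sequences $(y_i^+)$ and $(y_i^-)$ separately. Write $y_i$ for either one. Given the earlier steps, $y_i$ has distribution $p_i$.

For $x\in A_j$, let $v_i(x)=2\|x-\mu_j\|+u_i(x)$. Then $h_i(x)\le2\sigma(x)+u_i(x)\le2\rho_j+v_i(x)$, so $h_i(x)\le\max\{2v_i(x),4\rho_j\}$. Together with (1), this gives

$$b_i(x)\le\frac{4\epsilon v_i(x)^2}{p_i(x)}+16\min\left\{\rho_j\sqrt{\frac\Lambda{p_i(x)}},\ \frac{\epsilon\rho_j^2}{p_i(x)}\right\}. \tag{8}$$

The first term does not depend on $\rho$. Its expectation at $x=y_i$ is at most $4\epsilon(8\,\mathrm{OPT}+2\Lambda)$.

For the second term, fix $j$. Let $Y_i=\mathbf 1[y_i\in A_j]/p_i(y_i)$, whose conditional expectation given the earlier steps is at most $n_j$. Put $N=Tn_j$ and $L=2\ln T\ge1$. We claim that

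$$\mathsf E\,\sup_{r\ge0}\Big(\sum_i\min\big\{r\sqrt{\Lambda Y_i},\ \epsilon r^2Y_i\big\}-4\epsilon Nr^2\Big)\le\frac{\Lambda(L+1)}\epsilon. \tag{9}$$

The lemma follows from (8) and (9) by summing over $j$ and the two sequences. To prove (9), call $i$ *large* if $Y_i>N/L$, and *small* otherwise.

Let $H=\sum_{i\text{ large}}\sqrt{Y_i}$. For large $i$ we have $\sqrt{Y_i}\le Y_i\sqrt{L/N}$. So the conditional expectations of the increments of $H$ sum to at most $\sqrt{NL}$. The remaining martingale has second moment at most $\sum_i\mathsf EY_i\le N$. Therefore $\mathsf EH^2\le2NL+2N\le4NL$, and

$$\mathsf E\,\sup_{r\ge0}\big(r\sqrt\Lambda H-\epsilon Nr^2\big)=\frac{\Lambda\,\mathsf EH^2}{4\epsilon N}\le\frac{\Lambda L}\epsilon.$$

Let $U=\sum_{i\text{ small}}Y_i$. Since $e^x\le1+2x$ on $[0,1]$, conditioning step by step gives $\mathsf Ee^{LU/N}\le e^{2L}$. Hence $\Pr(U>3N)\le e^{-L}=T^{-2}$. If $U\le3N$, the small terms in (9) total at most $3\epsilon Nr^2$. In any event they total at most

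$$rT\sqrt{\Lambda N}\le3\epsilon Nr^2+\frac{\Lambda T^2}{12\epsilon}.$$

Their largest excess over $3\epsilon Nr^2$ thus has expectation at most $\Lambda/\epsilon$. Adding the large and small terms proves (9). $\square$

The last ingredient is the bi-criteria guarantee of [ADK09], in the form due to Wei.

**Proposition 1** ([Wei16])**.** *Adaptive sampling satisfies $\mathsf E\,\phi(S_{2k})\le21\,\mathrm{OPT}$.*

*Proof of Theorem 1.* By Lemmas 1, 3 and 4, every $C$ with $|C|\le k$ satisfies

$$|\Gamma(C)|\le257\cdot8\,\epsilon T\phi(C)+R',$$

where $R'\ge0$ does not depend on $C$ and

$$\mathsf ER'=O\big(\epsilon T(\mathrm{OPT}+\Lambda)+\Lambda kD\epsilon^{-1}\log T\big).$$

Substitute this into (5), divide by $T\phi(C)$, and use $\phi(C)\ge\mathrm{OPT}$. We obtain

$$\mathsf E\big[\mathrm{err}_k(w)\mid S_T\big]=O\left(\epsilon+\frac\Lambda{\mathrm{OPT}}\Big(\epsilon+\frac{kD\log T}{\epsilon T}\Big)\right).$$

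Since $T\ge2k$, Proposition 1 gives $\mathsf E\Lambda\le21\,\mathrm{OPT}$. Since $D\le\epsilon^{-2}$, the hypothesis on $t$ gives $T/\log T\ge kD\epsilon^{-2}$ for a large enough $K$. Hence $\mathsf E\,\mathrm{err}_k(w)=O(\epsilon)$. The algorithm does not use $\epsilon$, so we may divide $\epsilon$ by the hidden constant, which only changes $K$.

Updating the nearest centers and the cell sizes takes time $O(nd)$ per step. $\square$

## 3 Picking a Positively Weighted Subset of S

Approximation algorithms for weighted k-means, including those used in [ADK09], expect nonnegative weights. We obtain such weights by showing that the adaptive sample nearly contains an independent sample from any prescribed distribution.

**Lemma 5.** *Let $q$ be a fixed distribution on $X$ with full support, and let $0<\epsilon<1$. Using additional random choices, we can let each of the last $T$ steps of the run emit at most one point of $X$, so that:*

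1. *the emissions of different steps are independent, and each step emits $y$ with probability $\epsilon^2q(y)$;*
2. *every emitted point $y$ satisfies $f_{S_{2T}}(y)\le\epsilon^2q(y)\,\phi(S_T)$.*

*Proof.* Let $X_i=\{x:p_i(x)\ge\epsilon^2q(x)\}$. If the sampled point $x_i$ lies in $X_i$, emit it with probability $\epsilon^2q(x_i)/p_i(x_i)$. Given the past, this rule emits nothing with probability $1-\epsilon^2q(X_i)$. In that case, emit $y\notin X_i$ with probability

$$\frac{\epsilon^2q(y)}{1-\epsilon^2q(X_i)}.$$

These probabilities sum to at most 1. Whatever the past, each $y\in X$ is now emitted with probability exactly $\epsilon^2q(y)$, which proves the first claim.

An emitted point of $X_i$ belongs to $S_{2T}$. An emitted point $y\notin X_i$ has $f_{S_{2T}}(y)\le u_i(y)^2\le p_i(y)\phi(S_T)\le\epsilon^2q(y)\phi(S_T)$. $\square$

We apply the lemma to sensitivity sampling.

**Proposition 2** ([BCP+24], Theorem 1 and Equation (3))**.** *From a constant factor approximate k-means solution one can compute, in time $O(nkd)$, a distribution $q$ on $X$ with full support and the following property. For some $m=\tilde O(k\epsilon^{-2}\min\{\sqrt k,\epsilon^{-2}\})$, draw $y_1,\dots,y_m$ independently from $q$, and let $w'=\sum_j\delta_{y_j}/(mq(y_j))$. Then $\mathsf E\,\mathrm{err}_k(w')\le\epsilon$.*

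**Theorem 2.** *After $t=\tilde O(k\epsilon^{-4}\min\{\sqrt k,\epsilon^{-2}\})$ steps, with probability at least $0.9$, the set $S_t$ contains a positively weighted $\epsilon$-coreset of size $\tilde O(k\epsilon^{-2}\min\{\sqrt k,\epsilon^{-2}\})$. Given a constant factor approximate solution, this coreset can be found in time $O(ntd)$.*

*Proof.* It suffices to obtain error $O(\epsilon)$ for $\epsilon\le1/200$. Take $q$ and $m$ from Proposition 2, and let $t=2T$ with $T\ge\max\{2k,50m/\epsilon^2\}$. The expected waiting time for $m$ emissions in Lemma 5 is $m/\epsilon^2$. Given the emission times, the emitted points are independent with distribution $q$. By three applications of Markov's inequality, the following all hold with probability at least $0.94$:

- at least $m$ points are emitted;
- the first $m$ of them, weighted as in Proposition 2, have $\mathrm{err}_k(w')\le50\epsilon$;
- $\phi(S_T)\le1050\,\mathrm{OPT}$.

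Move the weight of each $y_j$ to its nearest point $s_j\in S_t$, and call the resulting weights $w$. For $|C|\le k$, Minkowski's inequality and Lemma 5 give

$$\Big|\sqrt{\phi^w(C)}-\sqrt{\phi^{w'}(C)}\Big|\le\Bigg(\sum_{j=1}^m\frac{\|y_j-s_j\|^2}{mq(y_j)}\Bigg)^{1/2}\le\epsilon\sqrt{\phi(S_T)}\le33\epsilon\sqrt{\phi(C)}.$$

Hence $\mathrm{err}_k(w)=O(\epsilon)$. The emissions add $O(n)$ time per step. $\square$

## 4 Lower Bound

Our example contains many close pairs of points. Once one point of a pair is sampled, its partner has a very small chance of being sampled. A single extra center can then lower the cost of many unsampled partners without changing the cost of any sampled point.

**Theorem 3.** *There are absolute constants $K,\kappa>0$ such that the following holds. Let $k\ge2$, $0<\epsilon\le1/60$ and $d\ge K\log(1/\epsilon)$. There is a set $X\subseteq\mathbb R^d$ such that, for every*

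$$t\le\kappa\,k\epsilon^{-2}\min\{d,\epsilon^{-2}\},$$

*with probability at least $0.99$, every $w:S_t\to\mathbb R$ has $\mathrm{err}_k(w)>\epsilon$.*

*Proof.* Put

$$\eta=60\epsilon,\qquad g=\lfloor k/2\rfloor,\qquad M=\min\{\lfloor d/2\rfloor,\lfloor\eta^{-2}\rfloor\},\qquad N=\lceil M/\eta^2\rceil,\qquad r=\sqrt{M/N}\le1.$$

For a small enough $\kappa$, we have $t\le gM/(1600\eta^2)$.

*The example.* Take orthonormal vectors $e,e',e_1,\dots,e_M$. For a large enough $K$, their orthogonal complement has dimension $d'>16\ln N$. Two random sign vectors in this complement, scaled to unit length, have inner product above $1/2$ with probability at most $\exp(-d'/8)<N^{-2}$. So the complement contains $N$ vectors of length $r$ at mutual distances at least $r$. We call these the *cloud*.

A *block* consists of the cloud and the $M$ pairs

$$x_j^\pm=e+e_j\pm\eta e',\qquad1\le j\le M.$$

Let $X$ be the union of $g$ copies of the block, translated by distinct integer multiples of $100e$.

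*Few pairs are sampled in full.* Each cloud point is at distance at least $r$ from the rest of $X$. Since $t\le gN/2$,

$$\phi(S_i)\ge(gN-t)r^2\ge gM/2\qquad\text{for }1\le i\le t.$$

A point whose partner has been sampled costs at most $4\eta^2$. So each step completes a pair with probability at most $4\eta^2gM/(gM/2)=8\eta^2$. The expected number of complete pairs is at most $8\eta^2t\le gM/200$.

With probability at least $0.99$, therefore, at least $gM/2$ pairs are incomplete. Reversing the sign of $e'$ if necessary, we may assume that at least $gM/4$ of the points $x_j^+$, counted over all blocks, lie outside $S_t$.

*Two solutions that agree on the sample.* In each block, using its own origin, let $J=\{j:x_j^+\notin S_t\}$ and

$$c=\alpha\Big(e+e'+2\eta\sum_{j\in J}e_j\Big),\qquad\alpha=\frac{1+\eta}{1+2\eta^2|J|}\in\Big[\frac13,2\Big].$$

Then $\|c\|^2=2\alpha(1+\eta)\le8$. For $z$ in the block,

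$$\|z\|^2-\|z-c\|^2=\begin{cases}4\alpha\eta&\text{if }z=x_j^+,\ j\in J,\\0&\text{if }z=x_j^-,\ j\in J,\text{ or }z=x_j^+,\ j\notin J,\\-4\alpha\eta&\text{if }z=x_j^-,\ j\notin J,\\-\|c\|^2&\text{if }z\text{ is in the cloud.}\end{cases}$$

Let $C$ consist of the $g$ origins, and let $C'$ consist of these and the $g$ points $c$. Both sets have at most $k$ centers, and in both every point is served within its own block. By the display, $f_C$ and $f_{C'}$ agree on $S_t$. So $\phi^w(C)=\phi^w(C')$ for every $w$.

On the other hand,

$$\phi(C')\le\phi(C)=g\big(Nr^2+2M(2+\eta^2)\big)\le7gM.$$

Since $4\alpha\eta\ge\eta$,

$$\phi(C)-\phi(C')\ge\frac{gM\eta}4=15\epsilon gM>\epsilon\big(\phi(C)+\phi(C')\big).$$

No single number is within relative error $\epsilon$ of both costs, so $\mathrm{err}_k(w)>\epsilon$. $\square$

## 5 Conclusion

The adaptive sample determines the k-means objective to any fixed accuracy after a number of steps that depends on neither $n$ nor $d$. For $k\ge2$, small $\epsilon$ and $d\ge K\log(1/\epsilon)$, the worst-case number of steps is $k\epsilon^{-2}\min\{d,\epsilon^{-2}\}$, up to a factor $O(\log(k/\epsilon))$.

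For nonnegative weights our answer is not complete. In unrestricted dimension, Theorems 2 and 3 match up to logarithms when $k$ is fixed, but in general they differ by a factor $\min\{\sqrt k,\epsilon^{-2}\}$. We do not know whether $\tilde O(k\epsilon^{-4})$ steps always suffice without negative weights.

## References

[ADK09] Aggarwal, A., Deshpande, A., Kannan, R.: Adaptive sampling for k-means clustering. In: APPROX-RANDOM, pp. 15–28 (2009)

[AMR+12] Ackermann, M.R., Märtens, M., Raupach, C., Swierkot, K., Lammersen, C., Sohler, C.: StreamKM++: A clustering algorithm for data streams. ACM Journal of Experimental Algorithmics 17 (2012)

[AV07] Arthur, D., Vassilvitskii, S.: k-means++: The advantages of careful seeding. In: SODA (2007)

[BCP+24] Bansal, N., Cohen-Addad, V., Prabhu, M., Saulpic, D., Schwiegelshohn, C.: Sensitivity sampling for k-means: Worst case and stability optimal coreset bounds. In: FOCS (2024), arXiv:2405.01339

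[BFJ22] Bhattacharya, A., Freund, Y., Jaiswal, R.: On the k-means/median cost function. Information Processing Letters (2022), arXiv:1704.05232

[BPS09] Ben-David, S., Pál, D., Shalev-Shwartz, S.: Agnostic online learning. In: COLT (2009)

[CLS+22] Cohen-Addad, V., Larsen, K.G., Saulpic, D., Schwiegelshohn, C., Sheikh-Omar, O.A.: Improved coresets for Euclidean k-means. In: NeurIPS (2022)

[CSS21] Cohen-Addad, V., Saulpic, D., Schwiegelshohn, C.: A new coreset framework for clustering. In: STOC (2021)

[FL11] Feldman, D., Langberg, M.: A unified framework for approximating and clustering data. In: STOC (2011)

[HHLX26] Hu, J., Huang, L., Li, J., Xu, B.: Tight coreset bounds for (k,z)-clustering in Euclidean and doubling metrics (2026), arXiv:2610.34373

[HLW24] Huang, L., Li, J., Wu, X.: On optimal coreset construction for Euclidean (k,z)-clustering. In: STOC (2024)

[LPSZ23] Leluc, R., Portier, F., Segers, J., Zhuman, A.: Speeding up Monte Carlo integration: Control neighbors for optimal convergence (2023), arXiv:2305.06151

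[MRS20] Makarychev, K., Reddy, A., Shan, L.: Improved guarantees for k-means++ and k-means++ parallel. In: NeurIPS (2020)

[Nov62] Novikoff, A.B.J.: On convergence proofs on perceptrons. In: Symposium on the Mathematical Theory of Automata (1962)

[Red26] Reddy, A.: The exact approximation ratio of k-means++ (2026), arXiv:2611.14573

[RS14] Rakhlin, A., Sridharan, K.: Online non-parametric regression. In: COLT (2014)

[RST15] Rakhlin, A., Sridharan, K., Tewari, A.: Sequential complexities and uniform martingale laws of large numbers. Probability Theory and Related Fields 161 (2015)

[SS22] Schwiegelshohn, C., Sheikh-Omar, O.A.: An empirical evaluation of k-means coresets. In: ESA (2022)

[Wei16] Wei, D.: A constant-factor bi-criteria approximation guarantee for k-means++. In: NIPS (2016)
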